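\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\title{Arbitrary Dynamics of the Schr\"odinger-Type Activation\\ on Every Graph with a Long Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schr\"odinger-type activation of Pasechnyuk-Vilensky and Tak\'a\v{c} is the long-time limit of a dissipative flow on a learned graph. We ask whether a sparse support or strong damping restricts the long-time behavior of this flow, and we show that neither does. For every smooth vector field on a closed manifold and every accuracy, there is a number $L$ with the following property. On every connected graph containing a path with $L$ vertices, and for every damping constant, suitable positive weights and nearly constant input intensities make the flow reproduce the vector field on an attracting invariant manifold. This covers paths themselves and all large connected graphs of bounded degree. On such graphs the activation fails to converge for an open set of weights and inputs. The proof shows that nearest-neighbor chains of Kuramoto--Sakaguchi oscillators are dynamically universal exactly when the phase lag is not a multiple of $\pi/2$. The cause is a mismatch between the conservative and dissipative parts of the flow. An arbitrarily small mismatch suffices, and without it every trajectory converges modulo phase.
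\end{abstract}

\section{Introduction}
An implicit layer replaces a finite computation by the limit of a dynamical system, so it is defined only where that limit exists. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT} build such a layer from a Schr\"odinger-type flow on a learned graph. They assume a stable stationary branch on each stratum of the graph moduli space under consideration, and they control the model through the sparsity and degree of its support. This raises three questions. Does a sparse support limit what the flow can do when the weights are free? Does strong damping? If neither does, which term of the equation is responsible?

We answer them through a sequence of invariant-manifold reductions. First, every smooth flow on a closed manifold is reproduced by a nearest-neighbor chain of scalar variables with quadratic forces. Second, every such chain is reproduced by phase oscillators with one common phase lag and positive symmetric weights, on any connected graph with a long enough path. Third, these oscillators are the weak-coupling limit of the activation. Their lag measures the mismatch between the conservative and dissipative parts of the flow, and it is nonzero for every finite damping constant.

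\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.2em]
\item We prove that the activation realizes any prescribed dynamics, to any accuracy, on \emph{every} connected graph with a long enough path. The required length does not depend on the damping.
\item We deduce that each such stratum contains, for an open set of weights and inputs, uniformly hyperbolic chaos in place of a stationary state.
\item We determine the phase lags for which Kuramoto--Sakaguchi chains are universal.
\item We show that matching the two parts of the flow restores convergence on every graph, whereas any partial matching leaves it universal.
\end{enumerate}

\paragraph{Relation to prior work.}
Realization of vector fields and their jets on invariant manifolds was developed by Pol\'a\v{c}ik and by Dancer and Pol\'a\v{c}ik for parabolic equations in several space dimensions \cite{Pol,DP}. The closest results for networks are Vakulenko's, which produce arbitrary structurally stable dynamics in coupled-oscillator and Hopfield systems by designing the interactions \cite{Vak94,Vak00}. Nijholt, Pereira, Queiroz and Turaev obtain nilpotent singularities and chaos in diffusively coupled multidimensional cells by designing the coupling matrix \cite{NPQT}. Chaos has also been observed numerically in Ginzburg--Landau networks \cite{NM} and in Kuramoto populations with distinct lags \cite{BPM}. For chains, classical theory points toward simple behavior: phase locking \cite{KE}, and convergence of bounded orbits of cooperative tridiagonal systems \cite{Smi}. To our knowledge, no earlier result gives arbitrary dynamics on a chain of phase oscillators, or on every large connected graph of bounded degree.

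We borrow jet realization from \cite{Pol}, the rescaling of nilpotent singularities from work such as \cite{IR}, derivative coordinates from \cite{Tak}, and Gramian feedback and pole placement from control theory \cite{Kom,Kai}. The phase reductions follow \cite{Kur,Kori}. The main new ingredient is a division of the chain into two parts: one makes arbitrary jets available, and the other stabilizes the first (Lemmas~\ref{lem:head}--\ref{lem:modes}).

\section{The Activation Flow and Standing Assumptions}
\label{sec:flow}
Let $(V,E)$ be a connected graph with at least two vertices. Its weights $w\in\R_{>0}^E$ form one stratum of the moduli space of \cite{PT}. An input $\psi^0\in\C^V\setminus\{0\}$ has \emph{profile} $p=|\psi^0|^2$, taken coordinatewise. Write
\[
(\Delta\psi)_j=\sum_k w_{jk}(\psi_j-\psi_k),\qquad
\K(\psi)=\Delta\psi+\diag(|\psi|^2-p)\psi,\qquad
P^\perp_\psi=I-\frac{\psi\psi^\dagger}{\|\psi\|^2}.
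\]

\begin{Definition}[Activation flow]
For $\gamma>0$ and $\nu\in[0,1]$, the activation flow is
\begin{equation}\label{eq:flow}
\dot\psi=-\ii(1-\nu)(\Delta+\diag p)\psi-\ii\nu\K(\psi)-\gamma P^\perp_\psi\K(\psi).
\end{equation}
It preserves the norm and commutes with global phase rotations. We regard it as a flow on the projective space $\PP=\{\|\psi\|^2=\sum_jp_j\}/U(1)$. The activation of $\psi^0$ is the limit in $\PP$ of the trajectory starting at $\psi^0$, when this limit exists.
\end{Definition}

The flow of \cite{PT} is the case $\nu=0$. We introduce $\nu$ to isolate the mechanism. The quotient by the phase is necessary, as the first part of the next statement shows.

\begin{Proposition}[Stationary states]\label{prop:stationary}
For $\nu=0$, equation \eqref{eq:flow} has no equilibrium in $\C^V\setminus\{0\}$. For every $\nu\in[0,1]$ and every constant profile, the constant state is a hyperbolic sink in $\PP$. Hence the activation exists and is smooth on a nonempty open set of weights and inputs.
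\end{Proposition}

\begin{Definition}[Realization]\label{def:real}
A smooth vector field $Y$ \emph{realizes} a vector field $X$ on a closed manifold $M$ with accuracy $(r,\varepsilon,\Lambda)$ if there are a constant $c>0$, a $C^{r+1}$ embedding $h$ of $M$ into the phase space of $Y$, and a vector field $\widetilde X$ on $M$ such that:
\begin{enumerate}[leftmargin=1.2em]
\item $cY\circ h=Dh\,\widetilde X$ and $\|\widetilde X-X\|_{C^r}<\varepsilon$;
\item the linearized flow of $cY$ on the normal bundle of $h(M)$ is $O(e^{-\Lambda't})$ for some $\Lambda'>\Lambda$.
\end{enumerate}
\end{Definition}

Thus $h(M)$ is an attracting invariant manifold that carries a small perturbation of $X$, up to a constant change of time scale.

\paragraph{Standing assumptions.}
\begin{enumerate}[label=\textbf{A\arabic*},leftmargin=1.2cm]
\item \textbf{Target.} $X$ is a smooth vector field on a closed Riemannian manifold $M$.
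\item \textbf{Accuracy.} We fix an integer $r\ge1$, a number $\varepsilon\in(0,1]$, and $\Lambda\ge(r+1)(\|X\|_{C^1}+1)$. ``Realizes'' always refers to this accuracy.
\item \textbf{Mismatch.} $\gamma>0$ and $0\le\nu<1$.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Hypotheses and proofs of the main statements.}
\begin{tabular}{lll}
\toprule
Statement & Hypotheses & Proof\\
\midrule
Propositions~\ref{prop:stationary} and \ref{prop:matched} & as stated & Appendix~\ref{app:flow}\\
Theorem~\ref{thm:main}, Corollaries~\ref{cor:degree} and \ref{cor:chaos} & A1--A3 & Appendix~\ref{app:flow}\\
Theorem~\ref{thm:chain} & A1, A2 & Appendix~\ref{app:chain}\\
Theorem~\ref{thm:ks} & A1, A2 & Appendix~\ref{app:ks}\\
\bottomrule
\end{tabular}
\end{table}

\section{Universality on the Strata of the Graph Moduli Space}
\label{sec:strata}
Paths in a graph need not be induced subgraphs.

\begin{Theorem}[Universality on every graph with a long path]\label{thm:main}
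Assume \textbf{A1}--\textbf{A2}. There is an integer $L$, depending only on the target and the accuracy, with the following property. Let $(V,E)$ be any connected graph containing a path with $L$ vertices, let $\gamma,\nu$ satisfy \textbf{A3}, and let $a>0$. Then there are weights $w\in\R^E_{>0}$ and a profile $p$ with $\max_j|p_j-a^2|<\varepsilon$ such that:
\begin{enumerate}[leftmargin=1.2em]
\item the activation flow realizes $X$, through an embedding $h:M\to\PP$;
\item for each $x\in M$ there is an input with profile $p$ whose trajectory is asymptotic to that of $h(x')$, for some $x'\in M$ within distance $\varepsilon$ of $x$.
\end{enumerate}
\end{Theorem}

The second assertion is needed because the input is both a parameter and the initial state. If $X$ is structurally stable and $\varepsilon$ is small, the flow on $h(M)$ is orbit equivalent to that of $X$.

\begin{Corollary}[Bounded degree]\label{cor:degree}
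For $D\ge2$, the conclusion of Theorem~\ref{thm:main} holds on every connected graph of maximum degree at most $D$ with at least $D^L$ vertices.
\end{Corollary}

\begin{Corollary}[Robust nonexistence of the activation]\label{cor:chaos}
For every $k\ge1$ there is $L_k$ with the following property. Under \textbf{A3}, on every connected graph containing a path with $L_k$ vertices, there is a nonempty open set of pairs $(w,\psi^0)$ for which the trajectory of $\psi^0$ is asymptotic to an orbit of an Anosov flow with $k$ expanding directions. For these pairs the activation does not exist.
\end{Corollary}

The restriction $\nu<1$ is sharp. At $\nu=1$ the damping is of Pitaevskii's type \cite{Pit}, and a standard gradient argument applies.

\begin{Proposition}[Convergence of the matched flow]\label{prop:matched}
If $\nu=1$, the activation exists for every weighted graph, every $\gamma>0$ and every input.
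\end{Proposition}

\section{Universality of Oscillator Chains}
\label{sec:chains}
\begin{Definition}[Chains]
A \emph{chain} with $n$ edges is a system
\[
\dot\phi_j=f_j(x_j)+g_{j+1}(x_{j+1})\quad(0\le j\le n),\qquad x_j=\phi_j-\phi_{j-1},
\]
with $f_0=g_{n+1}=0$, regarded as a vector field in the lags $x_1,\dots,x_n$. Edge $j$ acts on its left end by $g_j$ and on its right end by $f_j$. The chain is \emph{quadratic} if, on each edge, one of $f_j,g_j$ is affine and the other is a polynomial of degree at most two.
\end{Definition}

\begin{Theorem}[Quadratic chains are universal]\label{thm:chain}
Under \textbf{A1}--\textbf{A2}, some quadratic chain realizes $X$.
\end{Theorem}

Each force depends on one scalar lag, whereas $X$ couples many coordinates. The proof exploits the fact that, in a linear chain, every lag is a linear combination of time derivatives of one scalar signal. Different edges can be made to read different combinations, and their forces then add on the slow modes.

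The Kuramoto--Sakaguchi model \cite{SK} on a weighted graph is
\begin{equation}\label{eq:ks}
\dot\theta_j=\omega_j+\sum_kw_{jk}\sin(\theta_k-\theta_j+\beta),
\end{equation}
regarded as a flow on the torus of phases modulo common rotation.

\begin{Theorem}[Phase-lag dichotomy]\label{thm:ks}
Assume \textbf{A1}--\textbf{A2}. There is $L$, depending only on the target and the accuracy, such that whenever $\sin2\beta\ne0$, every connected graph containing a path with $L$ vertices carries positive weights and frequencies for which \eqref{eq:ks} realizes $X$. If $\sin2\beta=0$, there are a vector field on $S^2$ and an accuracy for which no system \eqref{eq:ks}, on any graph, is a realization.
\end{Theorem}

\section{Discussion}
A stable-branch assumption for this activation is a restriction on the weights and inputs. It does not follow from sparsity, bounded degree, absence of cycles or strong damping. Every connected stratum with a long enough path contains both an open region where the layer exists and an open region where it does not. The matched flow removes the second region. Our results have three limitations. The attractors are local and may coexist with others. The weights span many scales, and we give no bound on their range or on $L$ in terms of $\varepsilon$. Finally, we do not decide whether families without long paths, such as stars, are universal.

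\clearpage
\appendix

\section*{Appendix overview}
Appendix~\ref{app:tools} states the two invariant-manifold theorems we use and shows that realizations pass through them. Appendix~\ref{app:chain} constructs the quadratic chain. Appendix~\ref{app:ks} implements it with phase oscillators on a given graph, and Appendix~\ref{app:flow} lifts the result to the activation flow. Each small parameter is fixed before the next reduction begins.

\section{Tools for Sections~\ref{sec:strata} and \ref{sec:chains}: persistence and slow manifolds}\label{app:tools}
\paragraph{Proof traceability.} Lemma~\ref{lem:transfer} is used after every reduction below.

\paragraph{(T1) Persistence \cite{Fen71}, \cite[Theorem 4.1]{HPS}.}
Let $k\ge2$, and let $\Sigma$ be a closed $C^k$ invariant manifold of a $C^k$ field $Y$. Suppose that the linearized flow is $O(e^{-\Lambda't})$ on the normal bundle and that its inverse is $O(e^{\mu t})$ on $T\Sigma$, where $\Lambda'>k\mu\ge0$. Then each $Y'$ sufficiently $C^k$-close to $Y$ has an invariant manifold $g(\Sigma)$, where the embedding $g$ tends to the inclusion in $C^k$ as $Y'\to Y$. This manifold attracts a fixed neighborhood of $\Sigma$, with asymptotic phase, and contains every invariant subset of that neighborhood. If $Y'\to Y$ and $y\to y_0\in\Sigma$, the $Y'$-orbit of $y$ is asymptotic to the orbit of a point of $g(\Sigma)$ that tends to $y_0$.

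\paragraph{(T2) Slow manifolds \cite[Theorem 9.1]{Fen79}.}
Let $Y_\tau$ be a smooth family of fields and $S$ a manifold of zeros of $Y_0$. Suppose that at each point of $S$, all but $\dim S$ eigenvalues of $DY_0$ have negative real part. Let $\Pi$ be the projection onto $TS$ along the range of $DY_0$, and call $Z=\Pi\,\partial_\tau Y_\tau|_{\tau=0}$ the \emph{reduced field}. For each $k$ and each relatively compact open $U\subset S$, there are embeddings $g_\tau$ of $U$, tending to the inclusion in $C^{k+1}$, such that $Y_\tau$ is tangent to $g_\tau(U)$ and $\tau^{-1}g_\tau^*Y_\tau\to Z$ in $C^k$. The normal contraction rate of $Y_\tau$ along $g_\tau(U)$ stays bounded away from zero.

\medskip
Say that a family of smooth fields \emph{emulates} a smooth field $Z$ if, for every relatively compact open subset $U$ of the domain of $Z$ and every accuracy, some member satisfies Definition~\ref{def:real} with $(U,Z)$ in place of $(M,X)$. Here the decay is required along orbit segments that stay in $h(U)$. In (T2), the fields $Y_\tau$ with $\tau>0$ emulate the reduced field, with $c=1/\tau$. Fields that converge to $Z$ in $C^\infty$ on compact sets, after changes of coordinates, also emulate $Z$.

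\begin{Lemma}[Transfer]\label{lem:transfer}
If $Z$ realizes $X$ and a family emulates $Z$, then some member of the family realizes $X$. In particular, small smooth perturbations of $Z$ realize $X$.
\end{Lemma}

\begin{proof}
Let $h_1$ be the embedding for $Z$, and rescale time so that $c=1$. By \textbf{A2}, (T1) applies to $\Sigma=h_1(M)$ with $k=r+1$ and $\mu=\|X\|_{C^1}+1$. Take a relatively compact neighborhood $U$ of $\Sigma$. Choose a member of the family, with embedding $h_2$ of $U$, whose induced field is sufficiently $C^{r+1}$-close to $Z$ and whose normal rate exceeds $\Lambda$. Let $g$ be given by (T1), and put $h=h_2\circ g\circ h_1$. The field induced on $M$ is as $C^r$-close as we wish to the one induced by $h_1$.

At some large fixed time $T$, the normal flow of $\Sigma$ has norm less than $e^{-\Lambda T}$. By continuity the same holds for $g(\Sigma)$, whose normal rate in $U$ therefore exceeds $\Lambda$. The normal flow of $h(M)$ is block triangular, and its diagonal blocks are the normal flows of $g(\Sigma)$ and of $h_2(U)$. Both decay at rates greater than $\Lambda$, so the whole normal flow does too.
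\end{proof}

\section{Proofs for Section~\ref{sec:chains}: quadratic chains}\label{app:chain}
\paragraph{Proof traceability.} This appendix proves Theorem~\ref{thm:chain}. We write $\partial=d/dt$.

\subsection{Reduction to one scalar equation}

\begin{Lemma}[Scalar equation]\label{lem:scalar}
For some $d_0$ and some polynomial $F$, the equation $y^{(d_0)}=F(y,\dots,y^{(d_0-1)})$ realizes $X$.
\end{Lemma}

\begin{proof}
Put $d_0=2\dim M+1$. By \cite[Theorem 3]{Tak}, for a generic pair consisting of a smooth field $X'$ and a smooth function $y$ on $M$, the map $h=(y,X'y,\dots,(X')^{d_0-1}y)$ is an embedding. Choose such a pair with $\|X'-X\|_{C^r}<\varepsilon$, and extend $((X')^{d_0}y)\circ h^{-1}$ to a smooth function $F$ on $\R^{d_0}$. The field $(z_2,\dots,z_{d_0},F(z))$ restricts to $h_*X'$ on $h(M)$. We now change $F$ away from $h(M)$ to obtain normal contraction.

Along an orbit in $h(M)$, write the normal variational equation in an orthonormal frame as $\dot\xi=A(t)\xi$, with transition matrix $\Phi(t,t')$. Let $b(t)$ be the normal component of the last basis vector. For large $\sigma$, the integral
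\[
\W(t)=\int_t^\infty e^{-2\sigma(t'-t)}\,\Phi(t,t')\,b(t')b(t')^\top\Phi(t,t')^\top\,dt'
\]
converges uniformly and defines a continuous form on the conormal bundle of $h(M)$.

This form is positive definite. Indeed, a null covector would give a solution $\ell$ of the adjoint variational equation in $\R^{d_0}$ with $\ell_{d_0}\equiv0$. That equation includes $\dot\ell_i=-\ell_{i-1}-\partial_iF\,\ell_{d_0}$ for $i\ge2$, so all components of $\ell$ vanish in turn.

Differentiation gives $\dot\W=2\sigma\W+A\W+\W A^\top-bb^\top$. Hence, along solutions of $\dot\xi=(A+b\upsilon)\xi$ with $\upsilon=-\frac12b^\top\W^{-1}$,
\[
\partial(\xi^\top\W^{-1}\xi)=-2\sigma\,\xi^\top\W^{-1}\xi .
\]
Replace $\upsilon$ by a smooth conormal field so close to it that the left side is at most $-\sigma\,\xi^\top\W^{-1}\xi$. Add to $F$ a smooth function that vanishes on $h(M)$ and has differential $\upsilon$ there. This leaves the flow on $h(M)$ unchanged and replaces $A$ by $A+b\upsilon$. For $\sigma>2\Lambda$ we obtain a realization. Finally, approximate $F$ by a polynomial and apply Lemma~\ref{lem:transfer}.
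\end{proof}

Set
\[
K=d_0\max(1,\deg F),\qquad d=2K+1 .
\]
The next lemma raises the order of the equation to $d$ without changing the degree or the arguments of $F$. This will make the nonlinearity small after rescaling.

\begin{Lemma}[Filtering]\label{lem:filter}
After multiplying $F$ by a constant, there is a monic polynomial $q$ of degree $d$ such that $X$ is realized by
\begin{equation}\label{eq:scalar}
q(\partial)y=F(y,\dots,y^{(d_0-1)}).
\end{equation}
\end{Lemma}

\begin{proof}
Let $n=d-d_0$. Consider $y^{(d_0)}=u_1$, together with $\tau\dot u_i=u_{i+1}-u_i$ for $i<n$ and $\tau\dot u_n=F-u_n$. After multiplication by $\tau$, (T2) applies on $u_1=\dots=u_n=F$, and the reduced field is that of Lemma~\ref{lem:scalar}. For a small fixed $\tau$ the system therefore realizes $X$. It is equivalent to $(1+\tau\partial)^ny^{(d_0)}=F$.
\end{proof}

\subsection{The head and the tail}
A \emph{head} of length $m$ is the system
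\begin{equation}\label{eq:head}
\dot x_j=v_j-v_{j-1},\qquad
v_{j-1}=-\lambda_{j-1}x_{j-1}+\mu_j\Big(\sqrt{(1+x_j)^2+2\alpha_j}-1\Big),\qquad 1\le j\le m .
\end{equation}
Here $\lambda_0x_0=0$, the coefficients $\lambda_1,\dots,\lambda_{m-1},\mu_1,\dots,\mu_m$ are nonzero, $|x_j|<\frac12$, and $|\alpha_j|<\frac18$. The variable $v_j$ is the velocity of node $j$. The last velocity $v_m$ is supplied by a \emph{tail}, which is a linear system
\begin{equation}\label{eq:tail}
\sP(\partial)u=x_m,\qquad v_m=-\sQ(\partial)u,
\end{equation}
with $\sP$ monic of degree $m$, $\deg\sQ\le m$, and state $(u,\dots,u^{(m-1)})$.

For $\alpha=0$ the head is linear. With $y=v_0$, its solutions satisfy $x_j=\sU_j(\partial)y$ and $v_j=\sV_j(\partial)y$, where $\sV_0=1$, $\sU_0=0$ and
\begin{equation}\label{eq:rec}
\mu_j\sU_j=\sV_{j-1}+\lambda_{j-1}\sU_{j-1},\qquad \sV_j=\sV_{j-1}+s\,\sU_j .
\end{equation}
Thus $\deg\sU_j=j-1$, $\deg\sV_j=j$ and $\sV_j(0)=1$. The polynomials $\sU_m,\sV_m$ are coprime, because they arise from $(\sV_0,\sU_1)=(1,1/\mu_1)$ by polynomial matrices with nonzero constant determinants.

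Identify a polynomial modulo $s^d$ with its coefficient vector in $\R^d$. For such a vector $\sU$, let $\mathcal M(\sU)$ list all monomials of degree at most $K$ in its coordinates.

\begin{Lemma}[A head that spans]\label{lem:head}
There is a head for which the vectors $\sV_{j-1}\otimes\mathcal M(\sU_j)$, $1\le j\le m$, span the whole tensor product.
\end{Lemma}

\begin{proof}
Write the first recursion as $\sU_j=a_j\sV_{j-1}+b_j\sU_{j-1}$. For now allow arbitrary real $a_j,b_j$.

We claim that the attainable pairs $(\sV_k,\sU_{k+1})$ have nonempty interior among pairs $(\sV,\sU)$ of degree at most $k$ with $\sV(0)=1$. This is clear for $k=0$. The inductive step is the map
\[
(\sV',\sU',a,b)\mapsto(\sV,\sU),\qquad \sV=\sV'+s\sU',\quad \sU=a\sV+b\sU',
\]
between affine spaces of dimension $2k+1$. It is injective where $b\ne0$ and $\deg\sU'=k-1$. Indeed, the leading coefficients determine $a$, and hence $b\sU'$. The leading coefficient of $\sU'$ equals that of $\sV$, which determines $b$ and then $\sV'$. The map is therefore open on this dense open set, proving the claim.

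Suppose that $j$ steps have been chosen and that a nonzero linear functional $\Xi$ annihilates the vectors obtained so far. The function $\Xi(\sV\otimes\mathcal M(\sU))$ is a nonzero polynomial on the affine space $\{\sV(0)=1\}\times\R^d$. Continue with $b_{j+1}=0$. The subsequent pairs are then $\sV_j$ times the pairs of a fresh recursion. Since $\sV_j(0)=1$, multiplication by $\sV_j$ is an automorphism of this affine space. By the claim with $k=d-1$, we can reach a pair on which the polynomial does not vanish. The span therefore increases, and after finitely many rounds it is the whole space.

Spanning is an open condition, so we may perturb all $a_j,b_j$ to be nonzero. Set $\mu_j=1/a_j$ and, for $j\ge2$, $\lambda_{j-1}=b_j/a_j$.
\end{proof}

Fix this head, and note that $m\ge d$. We have no control over its stability. The tail will supply that.

\begin{Lemma}[Generic tails are chains]\label{lem:tail}
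For a dense set of pairs $(\sP,\sQ)$, the system \eqref{eq:tail} is linearly conjugate, with the same input and output, to a system
\[
v_j=-\lambda_jx_j+\mu_{j+1}x_{j+1},\quad \dot x_{j+1}=v_{j+1}-v_j\quad(m\le j<2m),\qquad v_{2m}=-\lambda_{2m}x_{2m}.
\]
\end{Lemma}

\begin{proof}
The transfer functions from $x_j$ to $-v_j$ satisfy $T_{2m}=\lambda_{2m}$ and
\[
T_j=\lambda_j\,\frac{s+T_{j+1}}{s+T_{j+1}+\mu_{j+1}} .
\]
In terms of numerators and monic denominators, one step is
\[
(\sP',\sQ',\lambda,\mu)\mapsto(\sP,\sQ)=\big(s\sP'+\sQ'+\mu\sP',\ \lambda(s\sP'+\sQ')\big).
\]
Let $k=\deg\sP$. For $\lambda\mu\ne0$ this map has a continuous inverse: $\lambda$ is the coefficient of $s^k$ in $\sQ$, then $\mu\sP'=\sP-\sQ/\lambda$, and $\sQ'=\sQ/\lambda-s\sP'$. Its image is the dense open set where $\lambda\ne0$ and $\deg(\sP-\sQ/\lambda)=k-1$. By induction, a dense set of coprime pairs satisfies $\sQ/\sP=T_m$. Both systems are then minimal realizations of one transfer function, so they are linearly conjugate \cite{Kai}.
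\end{proof}

Let $e_j$ be the basis vector of $x_j$, put $e_0=0$, and set $B_j=e_j-e_{j+1}$ for $0\le j<m$. Adding a force to $v_j$ adds the corresponding multiple of $B_j$ to the vector field. Write $q_\eta(s)=\eta^dq(s/\eta)$, so that $q_0=s^d$.

\begin{Lemma}[Slow modes]\label{lem:modes}
For small $|\eta|$ there are a tail and linear coordinates $(z,z')\in\R^d\times\R^{2m-d}$, both smooth in $\eta$, with the following properties.
\begin{enumerate}[leftmargin=1.2em]
\item For $\alpha=0$, the system \eqref{eq:head}--\eqref{eq:tail} has matrix $J_\eta=\diag(A_\eta,S_\eta)$. Here $A_\eta$ is the companion matrix of $q_\eta$, and all eigenvalues of $S_\eta$ equal $-1$.
\item Let $\widehat B_j$ be the $z$-component of $B_j$. The $K$-jets at zero of
\[
N_j(z)=\frac{\mu_j\widehat B_{j-1}}{1+x_j(z,0)},\qquad 1\le j\le m,
\]
span all polynomial vector fields on $\R^d$ of degree at most $K$.
\end{enumerate}
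\end{Lemma}

\begin{proof}
\emph{Placing the spectrum.} The linear head has dimension $m$ and transfer function $\sU_m/\sV_m$ in lowest terms. The characteristic polynomial of the closed system is therefore proportional to $\sP\sV_m+\sQ\sU_m$. On pairs of degree at most $m$, the linear map
\[
(\sP,\sQ)\mapsto\big(\sP\sV_m+\sQ\sU_m,\ \sQ(0)\big)
\]
is injective, by coprimality and $\sV_m(0)=1$. It is bijective by dimension. With $c_*$ the leading coefficient of $\sV_m$, solve
\[
\sP_\eta\sV_m+\sQ_\eta\sU_m=c_*\,q_\eta(s)(s+1)^{2m-d},\qquad \sQ_\eta(0)=1 .
\]
The solution is polynomial in $\eta$, and $\sP_\eta$ is monic of degree $m$. Let $E_\eta$ be the spectral subspace of the roots of $q_\eta$. This subspace and its spectral complement depend smoothly on $\eta$.

\emph{Coordinates.} A vector in $\ker J_0$ with $y=0$ is a constant solution with $x_j=\sU_j(0)y=0$ and $v_m=\sV_m(0)y=0$. Since $v_m=-\sQ_0(0)u=-u$, this vector is zero. As $J_0$ is nilpotent on $E_0$, no nonzero invariant subspace of $E_0$ lies in $\{y=0\}$. Hence $z=(y,\dot y,\dots,y^{(d-1)})$, with derivatives taken along the linear flow, is a coordinate system on $E_0$, and also on $E_\eta$ for small $\eta$. Choose $z'$ smoothly on the complement. This proves the first assertion. At $\eta=0$ we also have $x_j(z,0)=\langle\sU_j,z\rangle$.

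\emph{Forces.} For $1\le j<m$,
\[
J_0e_j=\mu_jB_{j-1}-\lambda_jB_j,\qquad e_{j+1}=e_j-B_j,\qquad e_1=-B_0 .
\]
Put $c_j=\prod_{i=1}^j\mu_i/\lambda_i$. Induction using \eqref{eq:rec} gives
\begin{equation}\label{eq:recip}
B_j=c_j\sV_j(J_0)B_0\quad(0\le j<m),\qquad e_j=-\mu_jc_{j-1}\sU_j(J_0)B_0\quad(1\le j\le m).
\end{equation}
Suppose that a covector $\ell$ satisfies $\ell J_0=0$ and $\ell B_0=0$. By \eqref{eq:recip} it annihilates $e_1,\dots,e_m$. Its restriction to the tail then annihilates both the range of the tail's companion matrix and the input vector, which is cyclic for that matrix. Hence $\ell=0$. Since $A_0$ is nilpotent, it follows that $\widehat B_0$ is cyclic for $A_0$. Thus $\sV\mapsto\sV(A_0)\widehat B_0$ is an isomorphism from $\R[s]/(s^d)$ onto $\R^d$.

At $\eta=0$ we now have
\[
N_j(z)=\mu_jc_{j-1}\,\sV_{j-1}(A_0)\widehat B_0\,\sum_{k\ge0}\big(-\langle\sU_j,z\rangle\big)^k .
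\]
Up to the nonzero factor $\mu_jc_{j-1}$, its $K$-jet is the image of $\sV_{j-1}\otimes\mathcal M(\sU_j)$ under a linear isomorphism independent of $j$. Lemma~\ref{lem:head} gives the second assertion at $\eta=0$, and it persists for small $\eta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:chain}}
\paragraph{Step 1: a head and a tail emulate \eqref{eq:scalar}.}
Consider the polynomial vector field
\[
H_\eta(z)=\big(0,\dots,0,\ \eta^{d+1}F(z_1/\eta,\dots,z_{d_0}/\eta^{d_0})\big).
\]
Its degree is at most $K$, and its coefficients are polynomials in $\eta$ divisible by $\eta^{d+1-K}=\eta^{K+2}$. By Lemma~\ref{lem:modes}, we can choose each $\alpha_j(\eta)$ to be $\eta^{K+2}$ times a smooth function, so that $\sum_j\alpha_jN_j$ has $K$-jet $H_\eta$. Since
\[
\sqrt{(1+x)^2+2\alpha}-1=x+\frac{\alpha}{1+x}+O(\alpha^2),
\]
the vector field \eqref{eq:head}--\eqref{eq:tail} is the linear field $J_\eta$ plus $\sum_j\mu_jB_{j-1}\big(\alpha_j/(1+x_j)+O(\alpha_j^2)\big)$.

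Substitute $z_i=\eta^iZ_i$ and $z'=\eta^{K+1}Z'$, with $(Z,Z')$ in a bounded set. Then $\dot z$ differs from $A_\eta z+H_\eta(z)$ by three terms:
\begin{itemize}[leftmargin=1.2em]
\item the Taylor remainder of $\sum_j\alpha_jN_j$, of order $\eta^{K+2}\eta^{K+1}$;
\item the dependence of $\alpha_j/(1+x_j)$ on $z'$, of order $\eta^{K+2}\eta^{K+1}$;
\item the terms of order $\alpha_j^2$, hence of order $\eta^{2K+4}$.
\end{itemize}
By Taylor's formula, each is $\eta^{2K+3}=\eta^{d+2}$ times a smooth function of $(Z,Z',\eta)$. In the variables $Z$, the field $A_\eta z+H_\eta(z)$ is exactly $\eta\mathcal F(Z)$, where $\mathcal F$ is the vector field of \eqref{eq:scalar}. Consequently
\[
\dot Z=\eta\,\mathcal F(Z)+\eta^2R_1(Z,Z',\eta),\qquad \dot Z'=S_\eta Z'+\eta R_2(Z,Z',\eta),
\]
with $R_1,R_2$ smooth. By (T2), applied on $Z'=0$, these systems emulate $\mathcal F$. Lemmas~\ref{lem:filter} and \ref{lem:transfer} give $\eta>0$ for which the system realizes $X$.

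Fix this $\eta$ and perturb the tail as in Lemma~\ref{lem:tail}. We obtain a chain with $2m$ edges that realizes $X$. Its forces are all linear, except for the square roots in $g_1,\dots,g_m$.

\paragraph{Step 2: removing the square roots.}
Subdivide each edge $j\le m$ by a new node. Give the two new edges the forces
\[
\begin{array}{lll}
\text{left edge:} & g(t)=\mu_jt/\delta, & f(t)=-\tau^{-1}(1+t/\delta)^2,\\[2pt]
\text{right edge:} & g(t)=\tau^{-1}\big((1+t)^2+2\alpha_j\big), & f(t)=-\lambda_jt .
\end{array}
\]
This is a quadratic chain with $3m$ edges. Write the two lags as $\delta u_j$ and $x_j-\delta u_j$. The velocities $v_j$ of the old nodes do not involve $\tau$, and
\[
\delta\tau\,\dot u_j=(1+x_j-\delta u_j)^2+2\alpha_j-(1+u_j)^2-\tau v_{j-1}.
\]
Restrict $x$ to a compact subset of its domain and fix a small $\delta>0$. At $\tau=0$, the right side has a smooth zero $u_j(x_j,\delta)$, which converges smoothly to $\sqrt{(1+x_j)^2+2\alpha_j}-1$ as $\delta\to0$. Its derivative in $u_j$ there is $-2(1+u_j)+O(\delta)<0$. Thus (T2) applies as $\tau\to0$, after multiplying the field by $\tau$. The reduced field converges to the chain of Step 1 as $\delta\to0$. Choosing first $\delta$ and then $\tau$, Lemma~\ref{lem:transfer} completes the proof. \qed

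\section{Proofs for Section~\ref{sec:chains}: phase oscillators on a prescribed graph}\label{app:ks}
\paragraph{Proof traceability.} This appendix proves Theorem~\ref{thm:ks}. In the three lemmas we assume $\sin2\beta\ne0$.

\medskip
A \emph{sine chain} has arbitrary real coefficients $\omega_j,W_j^\pm$ and the form
\[
\dot\phi_j=\omega_j+W_j^-\sin(\beta-x_j)+W^+_{j+1}\sin(\beta+x_{j+1}),
\]
with the missing terms omitted at the two ends.

\begin{Lemma}[Quadratic forces from sines]\label{lem:sine}
Sine chains with $n$ edges emulate every quadratic chain with $n$ edges.
\end{Lemma}

\begin{proof}
Translate each lag so that, up to additive constants, $f_j$ and $g_j$ are multiples of $x$ or $x^2$. Write the lag of the sine chain as $\xi_j+\delta x_j$. It suffices to make each force equal a constant, plus $\delta$ times the desired force, plus $O(\delta^2)$. The frequencies then adjust the constants, and the field in the variables $x$ converges as $\delta\to0$.

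If both forces are linear, take $\xi_j=0$, where the two sines have slopes $\pm\cos\beta\ne0$. If $g_j=cx^2$, take $\xi_j=\pi/2-\beta$ and $W_j^+=-2c/\delta$. Then
\[
W_j^+\sin(\beta+\xi_j+\delta x)=W_j^++\delta cx^2+O(\delta^3).
\]
The function $t\mapsto\sin(\beta-\xi_j-t)$ has slope $-\sin2\beta\ne0$ at zero, so a fixed $W_j^-$ produces any linear $f_j$. The case of quadratic $f_j$ is symmetric, with $\xi_j=\beta-\pi/2$.
\end{proof}

\begin{Lemma}[Signed couplings from positive weights]\label{lem:dimer}
Fix any masses $m_0,\dots,m_{2n+1}>0$. The systems on a path
\begin{equation}\label{eq:mass}
\dot\theta_i=\omega_i+\frac1{m_i}\sum_{k=i\pm1}w_{ik}\sin(\theta_k-\theta_i+\beta),\qquad w_{ik}=w_{ki}>0,
\end{equation}
taken modulo common rotation, emulate every sine chain with $n$ edges.
\end{Lemma}

\begin{proof}
Group the vertices into pairs $(2j,2j+1)$. Given any real $\varrho_j$, choose the internal weight $\widehat w_j>0$ and an offset $s_j$ such that
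\[
\frac{\widehat w_j\cos(\beta+s_j)}{m_{2j}}=1-\varrho_j,\qquad
\frac{\widehat w_j\cos(\beta-s_j)}{m_{2j+1}}=\varrho_j .
\]
This is possible because the numerators depend linearly on $(\widehat w_j\cos s_j,\widehat w_j\sin s_j)$, with determinant $\sin2\beta$. Choose the frequencies so that the isolated pair is at rest when $\theta_{2j+1}-\theta_{2j}=s_j$. Its Jacobian there is
\[
\begin{pmatrix}-(1-\varrho_j)&1-\varrho_j\\ \varrho_j&-\varrho_j\end{pmatrix}.
\]
The eigenvalues are $0$ and $-1$, and the left null vector is $(\varrho_j,1-\varrho_j)$.

Let $\omega_j,W_j^\pm$ be the coefficients of the sine chain. Add $\tau\omega_j$ to both frequencies of pair $j$. Join vertices $2j-1$ and $2j$ with weight $\tau w_j$. Parametrize the locked pairs by phases $\phi_j$ such that $\theta_{2j}-\theta_{2j-1}=\phi_j-\phi_{j-1}+\sigma_j\pi$, where $\sigma_j\in\{0,1\}$. By (T2), the reduced field is a sine chain with frequencies $\omega_j$ and couplings
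\[
(-1)^{\sigma_j}w_j\,\frac{1-\varrho_{j-1}}{m_{2j-1}}
\qquad\text{and}\qquad
(-1)^{\sigma_j}w_j\,\frac{\varrho_j}{m_{2j}} .
\]
Start with $\varrho_0=0$. For $j=1,\dots,n$ in turn, choose $\sigma_j,w_j$ to make the first expression equal $W_j^+$, and then $\varrho_j$ to make the second equal $W_j^-$. This requires $W_j^+\ne0$ and $\varrho_{j-1}\ne1$. Both conditions can be arranged by arbitrarily small successive changes of the $W_j^\pm$.
\end{proof}

\begin{Lemma}[Contracting a graph onto a path]\label{lem:contract}
Let a connected graph contain a path with $2n+2$ vertices. There are masses such that the systems \eqref{eq:ks} on this graph, with all weights positive, emulate every system \eqref{eq:mass}.
\end{Lemma}

\begin{proof}
Extend the path to a spanning tree and delete the path's edges. What remains is a forest of trees $T_i$, one rooted at each path vertex. Put $m_i=|T_i|$. Give weight $1$ to the forest edges, weight $\tau w_{ik}$ to the path edges, and weight $\tau^2$ to all other edges.

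Choose $\sigma\in\{0,\pi\}$ with $\cos(\beta+\sigma)>0$. Give a vertex of $T_i$ with forest degree $k$ the frequency $\tau\omega_i-k\sin(\beta+\sigma)$. At $\tau=0$, the states in which each vertex at depth $l$ in $T_i$ has phase $\theta_i+l\sigma$ form a torus of equilibria. The Jacobian there is $-\cos(\beta+\sigma)$ times the Laplacian of the forest. Thus (T2) applies, with $\Pi$ given by averaging over each tree. The reduced field is \eqref{eq:mass}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ks}}
Let $n$ be the number of edges of the chain in Theorem~\ref{thm:chain}, and put $L=2n+2$. This number does not depend on $\beta$ or on the graph. For $\sin2\beta\ne0$, apply Lemmas~\ref{lem:sine}, \ref{lem:dimer} and \ref{lem:contract} in order, with the masses from Lemma~\ref{lem:contract}, using Lemma~\ref{lem:transfer} each time.

For the converse, take a field on $S^2$ with a hyperbolic periodic orbit, and take $\varepsilon$ small enough for the orbit to persist. If $\cos\beta=0$, the field \eqref{eq:ks} is divergence free. It then has no normally attracting submanifold of positive codimension. Codimension zero is also impossible, because $S^2$ is not a torus.

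If $\sin\beta=0$, subtract the mean frequency and call the resulting field $Z$. Then $\sum_jZ_j=0$ and $\partial_kZ_j=\partial_jZ_k$. The form $\sum_jZ_j\,d\theta_j$ is therefore closed and descends to the quotient torus. Its integral along a nonconstant periodic orbit is $\int|Z|^2dt>0$. Such an orbit cannot be contractible, so it cannot lie on an embedded sphere. \qed

\section{Proofs for Sections~\ref{sec:flow} and \ref{sec:strata}: the activation flow}\label{app:flow}
\paragraph{Proof traceability.} This appendix proves Theorem~\ref{thm:main}, its two corollaries, and Propositions~\ref{prop:stationary} and \ref{prop:matched}.

\medskip
With the real scalar $\kappa=\langle\psi,\K(\psi)\rangle/\|\psi\|^2$, equation \eqref{eq:flow} reads
\begin{equation}\label{eq:expanded}
\dot\psi_j=-(\gamma+\ii)(\Delta\psi)_j-(\gamma+\ii\nu)(|\psi_j|^2-p_j)\psi_j-\ii(1-\nu)p_j\psi_j+\gamma\kappa\psi_j .
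\end{equation}

\subsection*{Proof of Theorem~\ref{thm:main}}
Take $L$ from Theorem~\ref{thm:ks}. Define $C>0$ and $\beta$ by
\[
Ce^{\ii\beta}=(1-\ii\nu/\gamma)(\gamma+\ii)=\gamma+\nu/\gamma+\ii(1-\nu).
\]
By \textbf{A3}, we may take $0<\beta<\pi/2$. Let $Z$ be a system \eqref{eq:ks} on $(V,E)$, with weights $w_{jk}$ and frequencies $\omega_j$, that realizes $X$ through an embedding $h_1$.

Let $Y_\tau$ be the activation flow with weights $\tau w_{jk}/C$ and profile
\[
p_j=a^2-\frac{\tau\,\omega_j'}{1-\nu},\qquad
\omega_j'=\omega_j+\sin\beta\sum_kw_{jk}-\omega_*,
\]
where $\omega_*$ is chosen so that $\sum_j\omega'_j=0$. The space $\PP$ is then independent of $\tau$. Near the torus $S=\{|\psi_j|=a\text{ for all }j\}/U(1)$, use the coordinates
\[
\rho_j=|\psi_j|^2,\qquad \vartheta_j=\arg\psi_j-\frac\nu\gamma\log|\psi_j|,
\]
with $\vartheta$ taken modulo common rotation. Multiply \eqref{eq:expanded} by $(1-\ii\nu/\gamma)/\psi_j$ and take imaginary parts. The cubic term drops out, leaving
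\begin{equation}\label{eq:phase}
\dot\vartheta_j=\tau\omega_j'+\tau\sum_kw_{jk}\operatorname{Im}\!\Big[e^{\ii\beta}\Big(\frac{\psi_k}{\psi_j}-1\Big)\Big]-(1-\nu)a^2-\nu\kappa .
\end{equation}
The last two terms are a common rotation. At $\tau=0$, all differences $\vartheta_j-\vartheta_k$ are therefore constant, while
\[
\dot\rho_j=-2\gamma\rho_j\Big(\rho_j-\frac{\sum_k\rho_k^2}{\sum_k\rho_k}\Big).
\]
So $S$ consists of zeros of $Y_0$, and all its normal eigenvalues equal $-2\gamma a^2$. Thus (T2) applies, with $\Pi$ the projection onto the $\vartheta$-coordinates. On $S$ we have $\psi_k/\psi_j=e^{\ii(\vartheta_k-\vartheta_j)}$, so \eqref{eq:phase} shows that the reduced field is $Z$. Lemma~\ref{lem:transfer} proves the first assertion for all small $\tau>0$. The embedding is $h=g_\tau\circ g\circ h_1$, where $g_\tau(S)$ is the slow torus and $g$ continues $h_1(M)$ to the field $Z_\tau=\tau^{-1}g_\tau^*Y_\tau$.

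For $x\in M$, take the input $\psi^0_j=\sqrt{p_j}\,e^{\ii\theta_j}$, where $\theta$ represents $h_1(x)$. As $\tau\to0$, it tends to $h_1(x)\in S$. Apply (T1) to $Y_0$ and $S$. The persistent manifold is $g_\tau(S)$, since it contains this invariant torus and is a torus of the same dimension. Hence the trajectory of $\psi^0$ is asymptotic to that of $g_\tau(y)$ for some $y$ tending to $h_1(x)$.

Now apply (T1) to $Z$ and $h_1(M)$. The $Z_\tau$-orbit of $y$ is asymptotic to that of $g(h_1(x'))$, with $x'\to x$. The convergence is uniform in $x$ by compactness. This proves the second assertion. \qed

\subsection*{Proof of Corollaries~\ref{cor:degree} and \ref{cor:chaos}}
A connected graph with no path on $L$ vertices has radius at most $L-2$. If its degree is at most $D$, it has at most $1+D+\dots+D^{L-2}<D^L$ vertices. This proves Corollary~\ref{cor:degree}.

For Corollary~\ref{cor:chaos}, let $X$ be the suspension of the $k$-fold product of a hyperbolic automorphism of the two-torus. Anosov fields form a $C^1$-open set, and the dimension of the unstable bundle is locally constant. Apply Theorem~\ref{thm:main} with small $\varepsilon$. After identifying spheres of nearby radii by scaling, the activation flow depends smoothly on $(w,\psi^0)$. The chosen trajectory enters the attracted neighborhood of (T1) in finite time, and so do the trajectories of all nearby pairs $(w,\psi^0)$. Each is asymptotic to an orbit on the continued invariant manifold. An Anosov field has no zeros, so none of these trajectories converges. \qed

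\subsection*{Proof of Proposition~\ref{prop:stationary}}
For $\nu=0$ we have $\operatorname{Im}(\psi^\dagger\dot\psi)=-\psi^\dagger(\Delta+\diag p)\psi$. This is negative, because the graph is connected and $p\ge0$ is nonzero. Hence there is no equilibrium.

For $p\equiv a^2$, the linearization in $\PP$ at the constant state is
\[
\dot\xi=-(\gamma+\ii)\Delta\xi-2(\gamma+\ii\nu)a^2\operatorname{Re}\xi,\qquad \xi\perp\mathbf 1 .
\]
On the real and imaginary parts of a Laplacian mode with eigenvalue $\ell>0$, its matrix is
\[
\begin{pmatrix}-\gamma\ell-2\gamma a^2&\ell\\-\ell-2\nu a^2&-\gamma\ell\end{pmatrix}.
\]
The trace is negative and the determinant is positive, so the state is a hyperbolic sink. It continues smoothly in $(w,p)$, and its continuation attracts all inputs near $a\mathbf 1$. \qed

\subsection*{Proof of Proposition~\ref{prop:matched}}
The function $\mathcal E=\frac12\psi^\dagger\Delta\psi+\frac14\sum_j(|\psi_j|^2-p_j)^2$ is real analytic on $\PP$, with gradient $\nabla\mathcal E=P_\psi^\perp\K(\psi)$. For $\nu=1$, the flow on $\PP$ is $-(\gamma+\ii)\nabla\mathcal E$. Therefore $\dot{\mathcal E}=-\gamma\|\nabla\mathcal E\|^2$, and the speed is $\sqrt{1+\gamma^2}\,\|\nabla\mathcal E\|$.

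Along a nonconstant trajectory, $\mathcal E$ decreases strictly to a limit $\mathcal E_\infty$. By \L ojasiewicz's inequality \cite{Loj} and compactness, there are $\chi\in(0,1)$ and $C'>0$ such that $(\mathcal E-\mathcal E_\infty)^\chi\le C'\|\nabla\mathcal E\|$ at all late times. Hence $-\partial(\mathcal E-\mathcal E_\infty)^{1-\chi}$ is at least a positive constant times the speed. The trajectory has finite length, so it converges. \qed

\end{document}
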